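# A short proof of the high-similarity rate for quantized random projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mitzenmacher and Slawski found that, for a fixed $b$-bit scalar quantizer, the Fisher information that a pair of quantized Gaussian projections carries about the cosine similarity $\rho$ is $\Theta((1-\rho)^{-3/2})$ as $\rho\to1$. We give a short, self-contained proof with explicit constants. It rests on the Cauchy–Schwarz inequality and on the probability that a random arc covers a given point of a circle. No individual cell probability has to be evaluated.

## 1 Introduction

A Gaussian random projection maps two unit vectors with inner product $\rho$ to two standard normal variables with correlation $\rho$. If only $b$ bits of each variable are stored, the accuracy with which $\rho$ can be estimated is governed by the Fisher information $I(\rho)$ of the pair of codes. Theorem 1 of Li, Mitzenmacher and Slawski [1] states that $I(\rho)=\Theta((1-\rho)^{-3/2})$ as $\rho\to1$, for every finite $b$ and every fixed choice of thresholds.

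**Contribution.** We reprove this theorem. The main observation is that the law of each single code does not depend on $\rho$. Near $\rho=1$, this lets us bound all the information using only the event that the two codes differ. That event has probability of order $(1-\rho)^{1/2}$, and the squared score of the unquantized pair has order $(1-\rho)^{-2}$. Their product is the rate. For completeness, we also give a brief proof of Theorem 2 of [1], on weighted cell frequencies.

**Related work.** The proof in [1] starts from a closed form for the derivative of a Gaussian rectangle probability. It then analyzes diagonal, adjacent and distant cells separately; see §D. We know of no other proof for general $b$. Explicit expressions for $I$ are given in [2] for $b=1$ and in [3] for $b=2$.

Our tools are classical. Writing the derivative of a cell probability as an integral of the score goes back to Fisher, and is used for quantized data in [4, 5]. Counting crossings along a circle is the method of Kane's bound on Gaussian noise sensitivity [6]. For signs, it gives Sheppard's formula [7] by the familiar argument found in [8]. What we add is the reduction to differing codes, inequality (5), which makes these tools sufficient.

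## 2 Setting and results

Fix $b\ge1$, $K=2^{b-1}$ and $0<t_1<\dots<t_{K-1}<\infty$. The $m=2^b-1$ thresholds $0,\pm t_1,\dots,\pm t_{K-1}$ cut the real line into $2K$ bins. Let $(Z,Z')$ be bivariate normal with standard marginals and correlation $\rho\in(-1,1)$, and let $q,q'$ be the indices of the bins containing $Z,Z'$. The *cells* are the events $C_{rs}=\{q=r,\ q'=s\}$. With a dot denoting differentiation in $\rho$,

$$
I(\rho)=\sum_{r,s}\frac{\dot p_{rs}(\rho)^2}{p_{rs}(\rho)},\qquad p_{rs}(\rho)=\mathbf P_\rho(C_{rs})>0 .
$$

Let $\alpha=\min_r\mathbf P(q=r)$. This number lies in $(0,1/2]$ and does not depend on $\rho$.

**Theorem 1.** *Fix a quantizer as above, and write $\rho=\cos\psi$ with $0<\psi<\pi$. Then*

$$
I(\rho)\ge\frac1{\pi\psi\sin^2\psi},\qquad\text{and}\qquad I(\rho)\le\frac{10\,m\,\psi}{\pi(1-\rho)^2}\quad\text{if }\ \psi\le\frac{\pi\alpha}{2m}.
$$

*In particular, $I(\rho)=\Theta((1-\rho)^{-3/2})$ as $\rho\to1$.*

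Equivalently, $I^{-1}(\rho)$, the asymptotic variance of the maximum likelihood estimator, is $\Theta((1-\rho)^{3/2})$.

In [1], cells related by exchanging the two coordinates or negating both are merged into $L=K(K+1)$ classes, with probabilities $\boldsymbol\pi=(\pi_\ell)_{\ell\le L}$. Merging $n$ cells with the same probability function $p$ leaves $I$ unchanged, since $(n\dot p)^2/(np)=n\,\dot p^2/p$. Hence $I=\sum_\ell\dot\pi_\ell^2/\pi_\ell$ is the quantity studied there.

For the second theorem, let $\widehat{\boldsymbol\pi}$ be the vector of relative class frequencies in $k$ independent pairs with correlation $\rho_*\in(-1,1)$. Take $w\in\mathbb R^L$ such that $\theta(\rho)=\langle\boldsymbol\pi(\rho),w\rangle$ has $\dot\theta(\rho_*)\ne0$. Fix an open interval $N\ni\rho_*$ on which $\dot\theta\neq0$. Set $\widehat\rho_w=(\theta|_N)^{-1}(\langle\widehat{\boldsymbol\pi},w\rangle)$ when this is defined, and give $\widehat\rho_w$ any value in $[-1,1]$ otherwise. We regard $w$ as a random variable taking the value $w_\ell$ with probability $\pi_\ell(\rho_*)$, and put $V(w)=\operatorname{Var}(w)/\dot\theta(\rho_*)^2$.

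**Theorem 2.** *For a fixed quantizer and fixed $\rho_*,w$ as above, as $k\to\infty$, the bias of $\widehat\rho_w$ is $O(1/k)$, and its variance and mean squared error both equal $V(w)/k+O(1/k^2)$. The minimum of $V$ is $I^{-1}(\rho_*)$. It is attained exactly at the vectors $aw^*+c\mathbf 1$ with $a\ne0$ and $c\in\mathbb R$, where $w^*_\ell=\dot\pi_\ell(\rho_*)/\pi_\ell(\rho_*)$.*

## A Preparations

The variables

$$
X=\frac{Z+Z'}{\sqrt{2(1+\rho)}},\qquad Y=\frac{Z-Z'}{\sqrt{2(1-\rho)}}
$$

are independent and standard normal. The density $f_\rho$ of $(Z,Z')$ satisfies $f_\rho(Z,Z')=e^{-(X^2+Y^2)/2}/(2\pi\sqrt{1-\rho^2})$. Differentiating its logarithm in $\rho$, with $(Z,Z')$ held fixed, gives the score

$$
S=\frac{X^2-1}{2(1+\rho)}-\frac{Y^2-1}{2(1-\rho)}. \tag{1}
$$

For a nonempty union of cells $F$, we have $\dot{\mathbf P}(F)=\mathbf E[S\,1_F]$. Differentiation under the integral is valid because, locally uniformly in $\rho$, each $\rho$-derivative of $f_\rho$ is bounded by a polynomial times a Gaussian density. Define

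$$
J(F)=\frac{\dot{\mathbf P}(F)^2}{\mathbf P(F)},\qquad\text{so that}\qquad I=\sum_{r,s}J(C_{rs}).
$$

Cauchy–Schwarz, applied first to $\mathbf E[S1_F]$ and then to $\sum_{C_{rs}\subseteq F}\dot p_{rs}$, gives

$$
J(F)\le\mathbf E[S^2 1_F], \tag{2}
$$

$$
J(F)\le\sum_{C_{rs}\subseteq F}J(C_{rs})\le I. \tag{3}
$$

Write $(X,Y)=R(\cos A,\sin A)$. The angle $A$ is uniform on the circle and independent of $R$, and $R^2/2$ is exponential with mean one.

**Lemma A.1** (cf. [6, 7])**.** *If $\rho=\cos\psi$ with $0<\psi<\pi$, then*

$$
\mathbf P(q\ne q'\mid R)\le\frac{m\psi}{\pi},\qquad \mathbf P(ZZ'<0)=\frac\psi\pi .
$$

*Proof.* Solving for $Z$ and $Z'$ gives $Z=R\cos(A-\psi/2)$ and $Z'=R\cos(A+\psi/2)$. Condition on $R>0$. The arc $[A-\psi/2,\,A+\psi/2]$ covers any given point of the circle with probability $\psi/(2\pi)$.

There are at most $2m$ angles $a$ for which $R\cos a$ is a threshold. If $q\ne q'$, the arc covers one of them by the intermediate value theorem. A union bound gives the first claim.

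Up to a null event, $ZZ'<0$ holds exactly when the arc covers $\pi/2$ or $-\pi/2$. It cannot cover both, which gives the second claim. ∎

## B Proof of Theorem 1

**Lower bound.** Since $0$ is a threshold, $\{ZZ'<0\}$ is a union of cells, up to a null event. By Lemma A.1 its probability is $\psi/\pi$, whose derivative in $\rho$ is $-1/(\pi\sin\psi)$. Thus (3) gives

$$
I(\rho)\ge\frac{(\pi\sin\psi)^{-2}}{\psi/\pi}=\frac1{\pi\psi\sin^2\psi}.
$$

**Upper bound.** Suppose $\psi\le\pi\alpha/(2m)$; in particular $\rho>0$. Let $D_r=\{q=r,\ q'\ne r\}$, so that

$$
\mathbf P(C_{rr})+\mathbf P(D_r)=\mathbf P(q=r). \tag{4}
$$

The right side does not depend on $\rho$, so the two terms on the left have opposite derivatives. The first term is at least as large as the second, because Lemma A.1 gives $\mathbf P(D_r)\le m\psi/\pi\le\mathbf P(q=r)/2$. Therefore $J(C_{rr})\le J(D_r)$.

The events $D_r$ partition $\{q\ne q'\}$, and so do the cells $C_{rs}$ with $r\ne s$. By (2),

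$$
I(\rho)\le\sum_rJ(D_r)+\sum_{r\ne s}J(C_{rs})\le2\,\mathbf E\big[S^21_{\{q\ne q'\}}\big]. \tag{5}
$$

Since $\rho>0$, formula (1) gives $|S|\le(1+R^2/2)/(1-\rho)$. Conditioning on $R$ and using Lemma A.1, we obtain

$$
I(\rho)\le\frac{2}{(1-\rho)^2}\cdot\frac{m\psi}{\pi}\cdot\mathbf E\big[(1+R^2/2)^2\big]=\frac{10\,m\,\psi}{\pi(1-\rho)^2}.
$$

Finally, $\psi\sim\sin\psi\sim\sqrt{2(1-\rho)}$ as $\rho\to1$. Both bounds therefore have order $(1-\rho)^{-3/2}$. ∎

## C Proof of Theorem 2

The expansion is the delta method, as in [1]. For optimality, the standard covariance argument behind the Cramér–Rao bound replaces the constrained quadratic program solved there.

Let $\delta=\langle\widehat{\boldsymbol\pi},w\rangle-\theta(\rho_*)$. This is an average of $k$ bounded, centered i.i.d. variables. Hence $\mathbf E\delta=0$ and $\mathbf E\delta^2=\operatorname{Var}(w)/k$, while $\mathbf E\delta^3$ and $\mathbf E\delta^4$ are $O(1/k^2)$. With $c_1=1/\dot\theta(\rho_*)$ and a constant $c_2$,

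$$
\widehat\rho_w-\rho_*=c_1\delta+O(\delta^2),\qquad
(\widehat\rho_w-\rho_*)^2=c_1^2\delta^2+c_2\delta^3+O(\delta^4).
$$

For $\delta$ near zero, these follow from Taylor's theorem for the smooth function $(\theta|_N)^{-1}$. For all other $\delta$, they hold because $\widehat\rho_w$ and $\delta$ are bounded. Taking expectations gives the bias and the mean squared error, and hence the variance.

Since $\sum_\ell\dot\pi_\ell=0$, the variable $w^*$ has mean zero. It follows that $\operatorname{Cov}(w,w^*)=\dot\theta(\rho_*)$ and $\operatorname{Var}(w^*)=I(\rho_*)$, which is positive by Theorem 1. By Cauchy–Schwarz,

$$
V(w)=\frac{\operatorname{Var}(w)}{\operatorname{Cov}(w,w^*)^2}\ge\frac1{I(\rho_*)},
$$

with equality exactly when $w=aw^*+c\mathbf 1$ for some $a\ne0$ and $c\in\mathbb R$. ∎

## D Cells far from the diagonal

This section is not needed for the proofs. It describes a difficulty that (5) avoids.

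A cell-by-cell analysis must control $\dot p^2/p$ for distant cells, where both numerator and denominator are exponentially small. Equation (9) in the supplement to [1] does so through a Taylor expansion. It amounts to the relation $p=\Theta((1-\rho)|\dot p|)$ for every cell whose probability tends to zero.

That relation can fail for distant cells. Take $b=2$ and the cell $\{Z>t_1,\ Z'<-t_1\}$, and put $\varepsilon=1-\rho$. By [3, §2.1],

$$
-\dot p=\frac{e^{-t_1^2/\varepsilon}}{2\pi\sqrt{\varepsilon(2-\varepsilon)}} .
$$

Since $p\to0$ as $\varepsilon\to0$, and $u^2/\sqrt{u(2-u)}$ is increasing,

$$
p=\int_0^\varepsilon\frac{e^{-t_1^2/u}\,du}{2\pi\sqrt{u(2-u)}}
\le\frac{\varepsilon^2}{2\pi\sqrt{\varepsilon(2-\varepsilon)}}\int_0^\varepsilon\frac{e^{-t_1^2/u}}{u^2}\,du
=\frac{(1-\rho)^2}{t_1^2}\,|\dot p| .
$$

The original route therefore needs a further estimate for such cells. In §B, inequality (2) removes the small denominators at the outset, so adjacent and distant cells are treated together.
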